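# ROBUST REGRESSION WITH DEPENDENT SYMMETRIC ERRORS: SHARP LEVERAGE CONDITIONS UNDER A POINCARÉ INEQUALITY

Claude

*Autonomous unpublished manuscript*

We study $M$-estimates of regression for arbitrary designs. The error vector is symmetric and satisfies a Poincaré inequality, but its coordinates need not be independent or identically distributed. For every bounded, monotone, odd Lipschitz score $\psi$ which is concave on the positive axis, we find how small the largest leverage $\varepsilon$ must be, in relation to the number $p$ of parameters, for all contrasts to be asymptotically linear. (If $\psi$ has corners, the errors must not concentrate there.) For Huber's score the condition is $\varepsilon\log^2p\to0$. The condition $\varepsilon\to0$ alone suffices if and only if $\log(1/\psi'(x))=O(x^{1/2})$. In that case, if $\psi'$ is Lipschitz, Huber's $k$th successive approximation has error $O(\varepsilon^{k/2})$ in every dimension.

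## 1. Introduction

Suppose that we observe $X=C\theta+U$, where $C$ is a known $n\times p$ matrix of rank $p$. The estimate $\hat\theta$ is any solution of

$$\sum_i\rho\big(X_i-(C\theta)_i\big)=\min,\tag{1.1}$$

where $\rho$ is convex with derivative $\psi$. We choose coordinates so that the true parameter is $0$ and $C^TC=I$. Let $\Gamma=(\gamma_{ij})=CC^T$, and let $\varepsilon=\max\gamma_{ii}$ be the largest leverage. With $\lambda_i=E\psi'(U_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$, the linear approximation to $\hat\theta$ is

$$\tilde\theta=(C^T\Lambda C)^{-1}C^T\psi(U).\tag{1.2}$$

The question is when $\hat\alpha=a^T\hat\theta$, for a unit vector $a$, may be replaced by $\tilde\alpha=a^T\tilde\theta$.

For independent, identically distributed errors and smooth $\psi$, Huber (1973, Proposition 3.1) proved that $\hat\alpha-\tilde\alpha\to0$ simultaneously for all $a$ if $\varepsilon p^2\to0$, and for a randomly chosen $a$ if $\varepsilon p\to0$. He conjectured that $\varepsilon\to0$ is enough in the symmetric case. He also set up a sequence of higher approximations, whose remainders he left unestimated, and he singled out independence as a serious limitation.

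Yohai and Maronna (1979) obtained asymptotic normality under $\varepsilon p^{3/2}\to0$. Portnoy (1985) reached $(p\log n)^{3/2}/n\to0$ under further conditions on the design. Mammen (1989) derived a stochastic expansion under $\varepsilon n^{1/3}(\log n)^{2/3}\to0$. Lei, Bickel and El Karoui (2018) proved normality of coordinates with $p$ proportional to $n$. They require a strongly convex loss, errors which are smooth images of normal variables, and design conditions which go beyond leverage. Theirs is the closest method to ours, since they too apply Poincaré inequalities to the estimate as a function of the errors. All these papers assume independence. For dependent errors and fixed $p$, see Wu (2007).

We replace independence by the assumption that $U$ and $-U$ have the same law and that

$$\operatorname{Var}f(U)\le\sigma^2E|\nabla f(U)|^2\qquad\text{for all bounded }f\in C^1(\mathbb R^n),\tag{1.3}$$

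with $\sigma$ fixed. This holds for odd Lipschitz images of vectors with independent standard normal, Laplace or uniform coordinates (see Ledoux (2001)). Examples are centered normal vectors whose covariance has bounded norm, and linear processes with such innovations and a bounded spectral density.

The answer depends on how fast $\psi$ flattens out. Given $\varepsilon\to0$, our criterion specializes as follows:

(a) $\psi(x)=\arctan x$ or $x(1+x^2)^{-1/2}$: no further condition;

(b) $\psi(x)=\tanh x$: $\quad\varepsilon\log p\to0$;

(c) $\psi(x)=\int_0^xe^{-t^2}dt$: $\quad\varepsilon(\log p)^{3/2}\to0$;

(d) $\psi(x)=\max(-b,\min(b,x))$: $\quad\varepsilon(\log p)^2\to0$.

In (b) to (d) there are counterexamples as soon as the displayed quantity exceeds a certain constant. In (a) we also bound the remainders of all the higher approximations.

Unlike Huber's proposition, our results need symmetry. Also, (1.3) forces exponential tails, though in case (d) this restriction can be removed. The results are stated in Section 3 and proved in Sections 4 to 7.

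## 2. Products of projections and random diagonal matrices

Let $V$ be the column space of $C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. For a random vector $y$ we put

$$[y]_q=\Big(\sum_j\|y_j\|_q^2\Big)^{1/2}.$$

Vectors are multiplied coordinatewise, and a vector standing between matrices is read as a diagonal matrix. Note that $|s_j|\le\varepsilon^{1/2}|s|$ for $s\in V$. The letters $K,c$ denote positive constants which may change from line to line. They never depend on $n$, $p$ or the design, and they depend on the error law only through $\sigma$.

We recall some standard consequences of (1.3). For $f\in C^1$ and $q\ge2$,

$$\|f-Ef\|_q\le\sigma q\,\big\||\nabla f|\big\|_q.\tag{2.1}$$

For bounded centered $f$, this follows by applying (1.3) to $\operatorname{sign}(f)|f|^{q/2}$ and using $(E|f|^{q/2})^2\le E|f|^{q-2}Ef^2$ and Hölder's inequality. Truncation gives the general case. By smoothing, (2.1) also holds for Lipschitz $f$, with the Lipschitz constant on the right. Applied to the distance from a set, it gives (Gromov and Milman (1983))

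$$P(\operatorname{dist}(U,A)\ge y)\le Ke^{-cy}\qquad\text{if }P(U\in A)\ge\tfrac14.\tag{2.2}$$

Integrable odd functions of $U$ have mean zero. Hence

$$P(|U_j|>x)\le Ke^{-cx},\qquad P(|U_j|\le x)\ge\frac{x^2}{x^2+4\sigma^2}.\tag{2.3}$$

For the second bound, apply (1.3) to an odd function of $U_j$ which has slope at most $2/x$ and equals $\pm1$ outside $[-x,x]$.

Let $\Lambda$ be any fixed diagonal matrix with entries in $[c,1]$, and put $H=C(C^T\Lambda C)^{-1}C^T$. Then $H$ is symmetric, $\|H\|\le K$, and

$$H\Gamma=H,\qquad H\Lambda H=H,\qquad\Gamma\Lambda H=\Gamma.\tag{2.4}$$

For $\Lambda=I$ we have $H=\Gamma$.

**LEMMA 2.1.** *Let $g_1,\dots,g_t:\mathbb R^n\to\mathbb R^n$ be bounded maps with Lipschitz constants $L_1,\dots,L_t$, evaluated at $U$. Assume $|Eg_{lj}|\le\varepsilon^{1/2}L_l$ for all $l,j$. Then, for nonrandom $s$ and $q\ge2$,*

$$[Hg_tH\cdots Hg_1Hs]_q\le|s|\prod_{l=1}^t(Kqt\,\varepsilon^{1/2}L_l).$$

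PROOF. By smoothing we may take the $g_l$ to be $C^1$. For a run $I$ of $m$ consecutive indices let $P_I$ be the corresponding product, with $P_\emptyset=H$. Let $N_I$ be the supremum of $[Ps]_{qt/m}$ over $|s|=1$ and $P\in\{P_I,P_I^T\}$, with $N_\emptyset=\|H\|$. Put $b_l=qt\varepsilon^{1/2}L_l$ and $b_I=\prod_{l\in I}b_l$. We show by induction on $m\ge1$ that

$$N_I\le B^{2m-1}b_I$$

for a suitable constant $B\ge1$.

For $l\in I$ write $P=P'g_lP''$, where $P',P''$ belong to runs $I',I''$ of lengths $m',m''$. Then

$$|\nabla(Ps)_j|\le\sum_{l\in I}L_l\Big(\sum_i(P'_{ji})^2(P''s)_i^2\Big)^{1/2}.$$

Since $P'=P'\Gamma$ and the columns of $\Gamma$ have length at most $\varepsilon^{1/2}$, we have $\sum_j\|P'_{ji}\|_{qt/m'}^2\le\varepsilon N_{I'}^2$ for each $i$. As $m'+m''<m$, (2.1) and the inequalities of Minkowski and Hölder give

$$[Ps-EPs]_{qt/m}\le\frac\sigma m\sum_{l\in I}b_lN_{I'}N_{I''}\le KB^{2m-2}b_I.$$

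It remains to bound the mean. If $m=1$, then $|EPs|\le Kb_I$ by assumption. If $m\ge2$, use (2.4) to write $P=P_1\Lambda P_2$, where both factors belong to nonempty runs. For a nonrandom unit vector $s'$,

$$|E\langle s',Ps\rangle|\le[P_1^Ts']_2\,[P_2s]_2\le B^{2m-2}b_I.$$

The constants $K$ do not depend on $B$, so the induction closes if $B$ is large. ∎

## 3. Conditions and results

We consider a sequence of regression problems and suppress its index. The score $\psi$ and the number $\sigma$ are fixed.

(i) *The design.* The matrix $C$ has rank $p$ and is otherwise arbitrary.

(ii) *The score.* The function $\psi$ is odd, bounded and nondecreasing, and it is concave on $[0,\infty)$ with $\psi'(0)=1$. Here $\psi'(x)=\psi'(-x)$ denotes the right derivative at $|x|$.

(iii) *The errors.* The vectors $U$ and $-U$ have the same law, and (1.3) holds. If $\psi'$ jumps at $x$, then $P(|U_j-x|\le\delta)\to0$ as $\delta\to0$, uniformly in $j$ and along the sequence.

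Fix $h\in(0,1]$ with $\psi'(3h)\ge\frac12$. By (2.3), $c\le\lambda_j\le1$. The flatness of $\psi$ is measured by

$$\kappa(y)=1+\sup_{0\le x\le y}\frac{\log(1/\psi'(x))}{1+x^{1/2}}\in[1,\infty].\tag{3.1}$$

**PROPOSITION 3.1.** *Assume* (i) *to* (iii), *and suppose that*

$$\varepsilon^{1/2}\kappa(L\varepsilon\log^2p)\to0\qquad\text{for every }L>0.\tag{3.2}$$

*Then, for every choice of the solution of* (1.1) *and every $\delta>0$,*

$$\sup_{|a|=1}P(|\hat\alpha-\tilde\alpha|>\delta)\to0.\tag{3.3}$$

**PROPOSITION 3.2.** *For each $\psi$ satisfying* (ii) *there is an $L$ with the following property. Let numbers $\varepsilon\to0$ and integers $p$ be given such that*

$$\varepsilon^{1/2}\kappa(L^{-1}\varepsilon\log^2p)\ge L.\tag{3.4}$$

*Then there are designs with $p$ parameters and leverages at most $\varepsilon$, unit vectors $a$, and errors satisfying* (iii) *with $\sigma^2=8$, for which $|\hat\alpha|\to\infty$ in probability for every choice of the solution. Each error is uniformly distributed on $[-1,1]$.*

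Since $E\tilde\alpha^2\le K$ by (2.1), this contradicts (3.3). If $\log(1/\psi'(x))$ is of exact order $x^\beta$ at infinity, with $\beta>\frac12$, then (3.2) says that $\varepsilon\to0$ and $\varepsilon(\log p)^{2-1/\beta}\to0$. Condition (3.4) holds when the latter quantity exceeds a constant. If $\psi$ is eventually constant, the same statements hold with exponent $2$. This gives (b) to (d) of the introduction.

If $\kappa$ is bounded, (3.2) reduces to $\varepsilon\to0$. If it is unbounded, (3.4) holds for sufficiently large $p$. Hence:

**COROLLARY 3.3.** *Let $\psi$ satisfy* (ii). *The condition $\varepsilon\to0$ implies* (3.3) *for all designs and all errors satisfying* (iii) *if and only if, for some $K$,*

$$\psi'(x)\ge\exp\{-K(1+x^{1/2})\},\qquad x\ge0.\tag{3.5}$$

For such scores we can go beyond the linear term. Put $\theta^{(0)}=0$ and

$$\theta^{(k+1)}=\theta^{(k)}+(C^T\Lambda C)^{-1}C^T\psi(U-C\theta^{(k)}),\tag{3.6}$$

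so that $\theta^{(1)}=\tilde\theta$. For identically distributed errors this is Huber's recursion (4.10) to (4.12). We make no claim about its polynomial truncation, his (4.13).

**PROPOSITION 3.4.** *Assume* (i) *to* (iii) *and* (3.5), *and let $\psi'$ be Lipschitz. For each $k\ge0$ and $q\ge2$ there are $K$ and $\varepsilon_0>0$, depending only on $k,q,\psi,\sigma$, such that for $\varepsilon\le\varepsilon_0$*

$$\sup_{|a|=1}\|a^T(\hat\theta-\theta^{(k)})\|_q\le K\varepsilon^{k/2}.\tag{3.7}$$

*In particular $E|\hat\theta-\theta^{(k)}|^2\le Kp\varepsilon^k$.*

Thus the simultaneous approximation of all contrasts by $\tilde\theta$ holds here when $\varepsilon p\to0$, and that by $\theta^{(k)}$ when $\varepsilon^kp\to0$.

**COROLLARY 3.5.** *Let $\psi$ satisfy* (ii) *and be constant on $[b,\infty)$. If $\varepsilon\to0$ and $\varepsilon\log^2p\to0$, then* (3.3) *holds even when* (iii) *is assumed only for the errors clipped at $\pm(b+2)$.*

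This covers, for instance, Cauchy errors joined by a normal copula whose correlation matrix has bounded norm.

REMARK. Under (3.3), $\hat\alpha$ has the same limit laws as $\tilde\alpha$, which is a sum of the $\psi(U_j)$ with weights $O(\varepsilon^{1/2})$. Normality needs a central limit theorem for this sum, which is a separate matter from (iii). Suppose that $\operatorname{Var}\tilde\alpha$ stays away from $0$. For independent errors Lindeberg's theorem applies. For $U\sim N(0,\Sigma)$ and $g\in C^2$, Chatterjee (2009, Theorem 2.2) bounds the total variation distance of $g(U)$ from the matching normal law by

$$2\sqrt5\,\|\Sigma\|^{3/2}\sup|\nabla g|\,\sup\|\nabla^2g\|\big/\operatorname{Var}g(U).$$

For $g(U)=\tilde\alpha$ this is $O(\varepsilon^{1/2})$ if $\psi''$ is bounded and continuous. In both cases $\hat\alpha$ is asymptotically normal.

## 4. The size of the fitted values

In this section $\psi$ is any $C^1$ score satisfying (ii) and

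$$\psi'(3h)\ge\tfrac14,\qquad\psi'(x)\ge\exp\{-\kappa_0(1+x^{1/2})\}\quad(x\ge0),\tag{4.1}$$

where $\kappa_0\ge1$. All constants depend only on $\sigma$ and $h$. We assume $\kappa_0\varepsilon^{1/2}\le c_0$, where $c_0$ is a sufficiently small constant.

For $\mu\ge0$ let $T=T(U)$ minimize $\sum\rho(U_j-t_j)+\frac12\mu|t|^2$ over $t\in V$. The minimizer is unique and is an odd function of $U$. Put

$$R=U-T,\qquad d_j=\psi'(|R_j|+h).$$

We work at first under the provisional hypothesis

$$E\big[\exp\{4\kappa_0(3+|T_j|^{1/2})\};\ |T_j|>h\big]\le\varepsilon^2\qquad\text{for all }j.\tag{4.2}$$

On $V$, the functional $\langle s,\cdot\rangle$ coincides with $\langle w,\cdot\rangle$ whenever $\Gamma w=\Gamma s$. We look for a $w$ which avoids the observations with small $d_j$. The construction by successive corrections is modelled on the golfing scheme of Gross (2011). Lemma 2.1 takes the place of his independent batches.

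**LEMMA 4.1.** *Assume* (4.2). *Let $s\in V$, and let $\zeta:\mathbb R^n\to\mathbb R^n$ be bounded, with Lipschitz constant $L_0$ and $E\zeta(U)=0$. There is a vector $w'=w'(U)$ such that*

$$\Gamma w'=\Gamma(\zeta s)\quad\text{a.s.},\qquad E\sum_j(w'_j/d_j)^2\le KL_0^2\,\varepsilon|s|^2.$$

PROOF. Fix a smooth $\varphi$ with $0\le\varphi\le1$ which equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. With a constant $B$ to be chosen, put

$$x_t=\max(h,Bt\varepsilon^{1/2}),\qquad f_{tj}=\frac{\varphi(U_j/x_t)}{E\varphi(U_j/x_t)},\qquad t\ge1.$$

By (2.3), $0\le f_{tj}\le K$, and $f_t$ has Lipschitz constant at most $K/x_t$. Define

$$y_0=\Gamma(\zeta s),\qquad y_t=\Gamma((1-f_t)y_{t-1}),\qquad w'=\sum_{t\ge1}f_ty_{t-1}.$$

Lemma 2.1 and the inequality $(t+1)^t/t!\le e^{t+1}$ give

$$[y_t]_4\le K(t+1)\varepsilon^{1/2}L_0|s|\prod_{l=1}^t\frac{K(t+1)}{Bl}\le K4^{-t}\varepsilon^{1/2}L_0|s|\tag{4.3}$$

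if $B$ is a large enough constant. Thus the series converges almost surely. Since $\Gamma(f_ty_{t-1})=y_{t-1}-y_t$, we have $\Gamma w'=y_0$.

Where $f_{tj}\ne0$ we have $|U_j|\le x_t$, and hence

$$1/d_j\le\exp\{\kappa_0(2+x_t^{1/2}+|T_j|^{1/2})\}.$$

If $x_t=h$, we also have $1/d_j\le4$ there whenever $|T_j|\le h$. So (4.2) gives $\|f_{tj}/d_j\|_4\le K$ in this case. If $x_t>h$, it gives

$$\|f_{tj}/d_j\|_4\le Ke^{\kappa_0(3+x_t^{1/2})}\le Ke^{4\kappa_0x_t/h}\le K2^t,$$

provided $4Bc_0/h\le\log2$. By Hölder's inequality and (4.3),

$$[f_ty_{t-1}/d]_2\le K2^{-t}\varepsilon^{1/2}L_0|s|.$$

Summing over $t$ completes the proof. ∎

**LEMMA 4.2.** *Assume* (4.2), *and let $s\in V$ be a unit vector. There is a vector $w=w(U)$ with*

$$\Gamma w=s\quad\text{a.s.},\qquad E\sum_jw_j^2/d_j\le K.\tag{4.4}$$

*Moreover, for $y>0$,*

$$P\big(|\langle s,T\rangle|>K(y+\varepsilon^{1/2}y^2)\big)\le Ke^{-cy}.\tag{4.5}$$

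PROOF. For small $c_0$ we have $x_1=h$. Take $\zeta=1-f_1$ in Lemma 4.1, and put $w=f_1s+w'$. Then $\Gamma w=s$ and $|w_j|/d_j\le K|s_j|+z_j$, where

$$z_j=K|s_j|\exp\{\kappa_0(3+|T_j|^{1/2})\}1_{\{|T_j|>h\}}+|w'_j|/d_j.$$

By (4.2) and Lemma 4.1, $E|z|^2\le K\varepsilon$. As $d_j\le1$, this proves (4.4). By Markov's inequality and the symmetry of $T$, there is a set $A$ of probability at least $\frac14$ on which

$$\langle s,T\rangle\le0,\qquad\Gamma w=s,\qquad\sum_jw_j^2/d_j\le K,\qquad\max_j|w_j|/d_j\le K\varepsilon^{1/2}.\tag{4.6}$$

Fix $u\in A$, and let $T,R,d,w$ denote the values at $u$. For arbitrary $v\in\mathbb R^n$ put $T'=T(u+v)$ and $\Delta=v-(T'-T)$. Let

$$B_j(x)=\rho(R_j+x)-\rho(R_j)-\psi(R_j)x.$$

At $u+v$ the objective is no larger at $T'$ than at $T$. Together with $\Gamma\psi(R)=\mu T$, this gives

$$\sum_jB_j(\Delta_j)+\tfrac12\mu|T'-T|^2\le\sum_jB_j(v_j)\le\tfrac12|v|^2.\tag{4.7}$$

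Since $B_j$ is convex and $B_j''\ge d_j$ on $[-h,h]$, we have

$$bx\le B_j(x)+b^2/(2d_j)\qquad\text{for all }x,\text{ if }|b|\le hd_j.$$

By (4.6) we may take $b=\pm\tau w_j$ for any $0<\tau\le c\varepsilon^{-1/2}$. Hence

$$\tau\langle s,T'\rangle\le\tau\langle s,T'-T\rangle=\tau\langle w,v-\Delta\rangle\le|v|^2+K\tau^2.$$

If $|v|\le y$, the choice $\tau=\min(y,c\varepsilon^{-1/2})$ yields $\langle s,T'\rangle\le K(y+\varepsilon^{1/2}y^2)$. Now (4.5) follows from (2.2) and symmetry. ∎

The conclusion of this lemma is stronger than its hypothesis, and so the hypothesis can be dropped. Put $\ell(x)=\min(|x|,|x|^{1/2})$.

**LEMMA 4.3.** *For every $\mu\ge0$,* (4.2) *holds, and*

$$Q(\mu):=\max_jE\exp\{c_1\varepsilon^{-1/2}\ell(T_j)\}\le2\tag{4.8}$$

*for a constant $c_1>0$.*

PROOF. We have $T_j=\gamma_{jj}^{1/2}\langle s,T\rangle$ for a unit vector $s\in V$. So (4.2) implies, through (4.5), that

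$$P(\ell(T_j)>K\varepsilon^{1/2}y)\le Ke^{-cy}.$$

We can therefore fix $c_1$ so that (4.2) implies $Q(\mu)\le2$. Decreasing $c_0$ does not affect this choice.

Conversely, suppose $Q(\mu)\le3$. For $x>h$ we have $\ell(x)\ge(hx)^{1/2}\ge h$. If $c_0\le c_1h/32$, it follows that $4\kappa_0(3+x^{1/2})\le\frac12c_1\varepsilon^{-1/2}\ell(x)$. The left side of (4.2) is then at most $3\exp(-\frac12c_1h\varepsilon^{-1/2})$. This is at most $\varepsilon^2$ for small $c_0$, because $\varepsilon^{1/2}\le c_0$.

Thus $Q$ takes no value in $(2,3]$. For $\mu>0$, $T$ is continuous in $\mu$ and $|T|\le n^{1/2}\sup|\psi|/\mu$. So $Q$ is continuous on $(0,\infty)$ and tends to $1$ at infinity. Therefore $Q\le2$ on $(0,\infty)$. As $\mu\downarrow0$, $T$ converges to the unique minimizer for $\mu=0$, and Fatou's lemma gives $Q(0)\le2$. By the preceding paragraph, (4.2) holds for all $\mu\ge0$. ∎

From now on $\mu=0$. Put $D=\operatorname{diag}\psi'(R_j)$ and $G=C(C^TDC)^{-1}C^T$. By the implicit function theorem $T$ is $C^1$, with

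$$\nabla\langle s,T\rangle=DGs.\tag{4.9}$$

We have $G\Gamma=G$, and $GDv=v$ for $v\in V$. Since $D\le I$ and $D^{1/2}GD^{1/2}$ is an orthogonal projection, every vector $e$ satisfies

$$|DGe|^2\le\sum_je_j^2/D_j.\tag{4.10}$$

## 5. The linear term

We prove Proposition 3.1 in three steps. Put $s=Ca$ and

$$\omega(\delta)=\sup E\big[\psi'((|U_j|-\delta)_+)-\psi'(|U_j|+\delta)\big],$$

where the supremum is over $j$ and over the sequence. On $[0,\infty)$ the function $\psi'$ is the sum of a uniformly continuous function and of summably many jumps. Hence $\omega(\delta)\to0$ as $\delta\to0$, by (iii).

(i) *An auxiliary score.* Let $\eta=\varepsilon/p^2$ and $\nu=\eta n^{-1/2}$. Define odd functions $\bar\psi$ and $\psi_*$ by

$$\bar\psi'(x)=\frac1\nu\int_0^\nu\psi'((|x|-y)_+)\,dy,\qquad\psi_*=(1-\eta)\bar\psi+\eta\arctan.$$

Then $\psi'(x)\le\bar\psi'(x)\le\psi'((|x|-\nu)_+)$, so that $|\bar\psi-\psi|\le\nu$. With the odd Lipschitz function $\chi=\arctan-\psi$, we have

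$$|\psi_*-\psi-\eta\chi|\le\nu.\tag{5.1}$$

The score $\psi_*$ is $C^1$ and satisfies (ii). For $\varepsilon\le\frac12$ we have $\psi_*'\ge\psi'/2$ and $\psi_*'(x)\ge\eta\exp(-2x^{1/2})$. Use the first bound for $x\le L\varepsilon\log^2p$. Use the second for larger $x$, where $\log p\le(x/(L\varepsilon))^{1/2}$. This shows that, for each $L$, (4.1) holds for $\psi_*$ with

$$\kappa_0=\kappa(L\varepsilon\log^2p)+2+\log(1/\varepsilon)+2(L\varepsilon)^{-1/2}.$$

By (3.2), the least admissible $\kappa_0$ satisfies $\kappa_0\varepsilon^{1/2}\to0$. So Section 4 applies to $\psi_*$. In the rest of this section $T,R,d,D,G$ refer to $\psi_*$, as do $\lambda_*,\Lambda_*,H_*$.

We have $\max_j|\lambda_{*j}-\lambda_j|\le\omega(\nu)+\eta\to0$, whence $\|H_*-H\|\to0$. Put $\bar s=H_*s$. Then (2.1) and (5.1) give

$$\|\langle\bar s,\psi_*(U)\rangle-\tilde\alpha\|_2\le K(\|H_*-H\|+\eta)\to0.\tag{5.2}$$

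(ii) *Linearization for the auxiliary score.* The function $Z=\langle s,T\rangle-\langle\bar s,\psi_*(U)\rangle$ is odd. If $\Gamma w=s$, then by (4.9)

$$\nabla Z=DG(w-D\bar s)+(D-\psi_*'(U))\bar s.\tag{5.3}$$

Fix $0<\delta\le h/3$ and put

$$\phi(u)=\varphi(\delta u/2)\,\frac1{2\delta}\int_{-\delta}^\delta\psi_*'(|u+y|+2\delta)\,dy.$$

This function has Lipschitz constant at most $K/\delta$, and

$$\psi_*'(|u|+3\delta)1_{\{|u|\le1/\delta\}}\le\phi(u)\le\psi_*'(|u|+\delta)1_{\{|u|\le2/\delta\}}.$$

In particular $E\phi(U_j)\ge c$. Let $g_j=\lambda_{*j}\phi(U_j)/E\phi(U_j)$. Apply Lemma 4.1 to $\bar s$ and $\zeta=\lambda_*-g$, and set $w=g\bar s+w'$. Then $\Gamma w=\Gamma\Lambda_*\bar s=s$. As $D_j\ge d_j^2$, we obtain from (2.1), (4.10) and (5.3)

$$EZ^2\le\frac{K\varepsilon}{\delta^2}+K\max_jE\Big[\frac{(g_j-D_j)^2}{D_j}+(D_j-\psi_*'(U_j))^2\Big].\tag{5.4}$$

To bound the bracket, put

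$$\Omega_j=\psi_*'((|U_j|-\delta)_+)-\psi_*'(|U_j|+3\delta)+1_{\{|U_j|>1/\delta\}}.$$

Then

$$0\le\lambda_{*j}-E\phi(U_j)\le E\Omega_j\le\omega(3\delta)+\eta+Ke^{-c/\delta}.$$

On $\{|T_j|\le\delta\}$ we have $0\le D_j-\phi(U_j)\le\Omega_j$, $g_j\le KD_j$ and $|D_j-\psi_*'(U_j)|\le\Omega_j$. There the bracket is at most $K(\Omega_j+E\Omega_j)$.

On $\{|T_j|>\delta\}$ the bracket is at most

$$K\exp\{\kappa_0(1+(2/\delta)^{1/2}+|T_j|^{1/2})\}.$$

On this event $\ell(T_j)\ge\delta$. Since $\kappa_0\varepsilon^{1/2}\to0$, the exponent is eventually at most $\frac12c_1\varepsilon^{-1/2}\ell(T_j)$. By (4.8) the event contributes at most $K\exp(-\frac12c_1\delta\varepsilon^{-1/2})$, which tends to $0$.

Passing to the limit first along the sequence and then as $\delta\to0$, we find

$$\sup_{|a|=1}EZ^2\to0.\tag{5.5}$$

(iii) *Return to the original score.* Apply (4.4) to each vector of an orthonormal basis of $V$. Schwarz's inequality yields a random variable $Y$ with $EY\le Kp$ such that

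$$|v|^2\le Y\sum_jd_jv_j^2\qquad\text{for all }v\in V.$$

Let $v\in V$ with $|v|=\varepsilon^{1/2}\le h$. Since $\Gamma\psi_*(R)=0$, the derivative of the original objective at $T+v$ along $v$ equals

$$\langle\psi_*(R)-\psi_*(R-v),v\rangle+\langle(\psi_*-\psi)(R-v),v\rangle.$$

The first term is at least $\sum d_jv_j^2\ge\varepsilon/Y$. By (5.1), the second is in absolute value at most

$$K\varepsilon^{1/2}\eta\,(1+|\Gamma\chi(U)|+|T|).$$

Here $E|\Gamma\chi(U)|^2\le Kp$ by (2.1), and $E|T|^2\le Kp$ by (4.5). The ratio of the second bound to the first is therefore $O_P(\varepsilon^{-1/2}\eta p^{3/2})=o_P(1)$.

With probability tending to one, the derivative is thus positive for all such $v$. By convexity every solution of (1.1) then satisfies

$$|C\hat\theta-T|\le\varepsilon^{1/2}.\tag{5.6}$$

Together with (5.2) and (5.5), this proves Proposition 3.1. ∎

PROOF OF COROLLARY 3.5. Apply the above to the clipped errors; this does not change $\tilde\alpha$. By (4.5), for $\gamma_{jj}>0$,

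$$P(|T_j|>1)\le K\exp\{-c(\varepsilon\gamma_{jj})^{-1/4}\}\le K\gamma_{jj}\exp(-c\varepsilon^{-1/2}).$$

Since $\sum\gamma_{jj}=p$, the sum of these probabilities tends to $0$. By (5.6), with probability tending to one, all minimizing fits for the clipped errors lie in the open cube $\max|t_j|<2$. On that cube the clipped and unclipped objectives differ by a constant. By convexity they have the same minimizers. ∎

## 6. The higher approximations

We prove Proposition 3.4 by induction on $k$, for all $q$ at once. Constants may now depend on $k,q,\psi,\sigma$.

For small $\varepsilon$, Section 4 applies to $\psi$ itself, and $T=C\hat\theta$. By (3.5), (2.3) and (4.8), we have $\|1/D_j\|_q\le K$ when $\varepsilon$ is small enough in terms of $q$. So (4.10) gives, for every random vector $e$,

$$\big\||DGe|\big\|_q\le K[e]_{2q}.\tag{6.1}$$

Taking $e=s=Ca$ and using (2.1) and (4.9), we obtain the case $k=0$.

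Let $k\ge1$. Put $T^{(l)}=C\theta^{(l)}$ and $D^{(l)}=\operatorname{diag}\psi'(U_j-T_j^{(l)})$. Each $T^{(l)}$ is an odd Lipschitz map into $V$, whose Lipschitz constant does not depend on the design. Hence $\|T_j^{(l)}\|_2\le K\varepsilon^{1/2}$. The diagonal of $\Lambda-D^{(l)}$ is therefore a bounded Lipschitz function of $U$, and its entries have means $O(\varepsilon^{1/2})$.

Define vectors in $V$ by the backward recursion

$$u_{k-1}=Hs,\qquad u_{l-1}=H(\Lambda-D^{(l)})u_l\quad(l=k-1,\dots,0).$$

Lemma 2.1 shows that, for every $q$,

$$[u_l]_q\le K\varepsilon^{(k-1-l)/2},\qquad-1\le l\le k-1.\tag{6.2}$$

By (3.6), the Jacobians $J_l$ of the $T^{(l)}$ satisfy $J_0=0$ and

$$J_{l+1}=H(\Lambda-D^{(l)})J_l+HD^{(l)}.$$

Consequently

$$\nabla\langle s,T^{(k)}\rangle=\sum_{l=0}^{k-1}D^{(l)}u_l=Du+e,\tag{6.3}$$

where

$$u=\sum_{l=0}^{k-1}u_l,\qquad e=\sum_{l=0}^{k-1}(D^{(l)}-D)u_l.$$

By (2.4), $\Gamma D^{(l)}u_l=\Gamma\Lambda(u_l-u_{l-1})$. Summing over $l$ gives $s=\Gamma(Du+e+\Lambda u_{-1})$, and so $Gs=u+G(e+\Lambda u_{-1})$. Comparison of (4.9) and (6.3) now yields the identity

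$$\nabla\langle s,T-T^{(k)}\rangle=DG(e+\Lambda u_{-1})-e.\tag{6.4}$$

The induction hypothesis, applied to the columns of $\Gamma$, gives

$$\|T_j-T_j^{(l)}\|_{4q}\le K\varepsilon^{(l+1)/2},\qquad l<k.$$

As $\psi'$ is Lipschitz, (6.2) and Hölder's inequality imply $[e]_{2q}\le K\varepsilon^{k/2}$. By (6.2), $u_{-1}$ obeys the same bound. By (6.1), the length of the gradient (6.4) has $L^q$ norm at most $K\varepsilon^{k/2}$. The function $\langle s,T-T^{(k)}\rangle$ is odd, so (2.1) proves (3.7). ∎

## 7. A design for which the approximation fails

We prove Proposition 3.2. The design consists of many blocks, in a few of which the objective happens to be almost flat in one direction. One further observation, like the last row of Huber's matrix (5.8), pushes all these blocks the same way. In this section we do not normalize $C^TC$. We take $\rho(0)=0$ and write $M=\sup\psi$.

(i) *Choice of the constants.* Let $r=\lceil1/\varepsilon\rceil$. By (3.4), for small $\varepsilon$ there is an $x\le L^{-1}\varepsilon\log^2p$ with

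$$\log(1/\psi'(x))\ge\tfrac12Lr^{1/2}(1+x^{1/2}).$$

Eventually $x\ge h$. Put

$$y=x+2,\qquad\delta=\frac1{4y},\qquad N=\Big\lceil\frac{12Mry}{\psi(1/4)}\Big\rceil,\qquad q=\tfrac12e^{-2\sqrt N},\qquad m=\lceil q^{-5}\rceil.$$

Then $q\to0$ and

$$\log(1/q)\le K(rx)^{1/2}\le KL^{-1/2}\log p.$$

If $L$ is large enough in terms of $\psi$, we eventually have

$$\psi'(x)\le q^8,\qquad2m\le p,\qquad2r+N\le1/q.\tag{7.1}$$

(ii) *The design.* A block has two parameters $\theta,\beta$. It contains $r$ observations of $\theta+\beta$, $r$ observations of $\theta-\beta$, and $N$ observations of $\delta\beta$. Take $m$ blocks, with parameters $(\theta_k,\beta_k)$. Add one observation, numbered $0$, of $m^{-1}\sum\theta_k$. Each of the remaining $p-2m$ parameters is observed $r$ times on its own.

Without observation $0$ the columns are orthogonal, and adding a row can only increase $C^TC$. It follows that all leverages are at most $1/r$, and that $\gamma_{00}\le1/(2rm)$.

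(iii) *The errors.* For the $N$ observations of $\delta\beta$ in a block put

$$W_j=\xi_j+N^{-1/2}\zeta,\qquad U_j=2F(W_j)-1.$$

Here the $\xi_j$ are uniform on $[-1,1]$, $\zeta$ has density $\frac12e^{-|z|}$, and $F$ is the distribution function of $W_j$. All other errors are uniform on $[-1,1]$. These errors, the $\xi_j$, and the variables $\zeta$ of the different blocks are mutually independent.

The underlying product law has Poincaré constant $4$. The map $(\xi,\zeta)\mapsto W$ has norm $\sqrt2$, and $2F-1$ is odd with Lipschitz constant at most $1$. So condition (iii) of Section 3 holds with $\sigma^2=8$, and every error is uniform on $[-1,1]$.

In a given block, the event $A=\{\zeta\ge2\sqrt N\}$ has probability $q$. On $A$ each of the $N$ dependent errors is at least $2F(1)-1$, which exceeds $\frac12$ for large $N$.

(iv) *A single block.* Let $J_f(\theta,\beta)$ be the sum of the losses in the block, minus $f\theta$. Take $f=\psi(q)/m$, so that eventually $q^6/4\le f\le M/2$.

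Since $M|z|/2-K\le\rho(z)\le M|z|$, the functions $J_{\pm f}$ have minimizers, and these satisfy $|\theta|\le K(2r+N)\le K/q$. Let $\theta^\pm$ be the first coordinates of the minimizers of least norm. By symmetry, $E\theta^-=-E\theta^+$.

Adding the two inequalities which express minimality shows the following: if $f_1<f_2$, then any minimizers of $J_{f_1}$ and $J_{f_2}$ have their first coordinates in the same weak order. In particular $\theta^+\ge\theta^-$.

We claim that $\theta^+>1$ and $\theta^-<-1$ on $A$. If $\beta\le y$, the $N$ observations of $\delta\beta$ contribute at least $\delta N\psi(1/4)\ge3Mr$ to the estimating equation for $\beta$. The others contribute at most $2Mr$ in absolute value. So every minimizer has $\beta>y$.

The equation for $\theta$ is $S(\theta)\pm f=0$, where

$$S(\theta)=\sum\nolimits_-\psi(\beta-\theta+U_j)-\sum\nolimits_+\psi(\beta+\theta-U_j)$$

and $\sum_\pm$ extends over the observations of $\theta\pm\beta$. For $\theta=\pm1$, all arguments are at least $x$, and any two differ by at most $4$. By (7.1),

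$$|S(\pm1)|\le4r\psi'(x)\le4q^7<f.$$

Since $S$ is nonincreasing, the claim follows. We conclude that

$$E\theta^+=\tfrac12E(\theta^+-\theta^-)\ge q.$$

The blocks are independent, so Chebyshev's inequality gives

$$P\Big(m^{-1}\sum_k\theta_k^+\le q/2\Big)\le\frac K{mq^4}\le Kq.\tag{7.2}$$

(v) *The whole design.* For any solution of (1.1), let $T_0=m^{-1}\sum\hat\theta_k$ be the fitted value of observation $0$. By the estimating equations and convexity, $(\hat\theta_k,\hat\beta_k)$ minimizes $J_{\hat f}$ in block $k$, where $\hat f=\psi(U_0-T_0)/m$.

Suppose that $|T_0|\le q/2$ and $U_0\ge2q$. Then $\hat f>f$, because $\psi$ is strictly increasing near $0$. Hence $\hat\theta_k\ge\theta_k^+$ for all $k$, and the event in (7.2) occurs. The case $U_0\le-2q$ is symmetric, and $P(|U_0|<2q)=2q$. Thus, outside an event of probability at most $Kq$, every solution has $|T_0|>q/2$.

The standardized contrast belonging to observation $0$ is $\hat\alpha=\gamma_{00}^{-1/2}T_0$. With probability tending to one,

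$$|\hat\alpha|\ge\tfrac12q\,m^{1/2}\ge\tfrac12q^{-3/2}\to\infty.\qquad∎$$
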